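# Correlation functions of resonances in the GUE model of chaotic scattering with a growing number of open channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find all local $n$-point correlation functions of the eigenvalues of $H+i\Gamma$, where $H$ is an $N\times N$ GUE matrix and $\Gamma$ is a bounded deterministic Hermitian matrix whose traceless part has diverging Hilbert–Schmidt norm. The divergence may be arbitrarily slow. At nondegenerate points of the resonance cloud with real part away from $\pm2$, the limit has the Ginibre kernel in the interior and the error-function kernel on the boundary. For $1\ll M\ll N$ channels with couplings of order one, kept away from perfect coupling at the band centre, we deduce that the Fyodorov–Khoruzhenko fixed-$M$ formula remains accurate up to the boundary if and only if $M=o(N^{2/3})$. For $1\ll M=O(N^{2/3})$ we also obtain the interpolating Airy kernel at the band edge.

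---

Random matrices have been the standard model of chaotic resonance scattering since the work of Verbaarschot, Weidenmüller and Zirnbauer [2]; see [3] for a recent survey. The resonances, or poles of the scattering matrix, are the eigenvalues of an effective Hamiltonian $H-i\Gamma$. Without time-reversal symmetry $H$ is an $N\times N$ matrix from the Gaussian Unitary Ensemble (GUE), and the rank $M$ of $\Gamma\ge0$ counts the open channels. For large $M$ the resonances fill a two-dimensional cloud separated from the real axis by a gap. The longest-lived states lie on the boundary of this cloud.

Three groups of results are closest to our subject.

(i) For fixed $M$ and $N\to\infty$, Fyodorov and Khoruzhenko [1] derived the determinantal correlation functions conjectured in [4]. Letting $M\to\infty$ afterwards, they obtained Ginibre statistics inside the cloud. An error-function step in the mean density for many channels is discussed in [5].

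(ii) For $M\propto N$ the shape of the cloud and the mean density were found in [6]. The corresponding Brown measure for general $\Gamma$ was computed by Hall and Ho [7].

(iii) Local limit theorems have been proved for ensembles with a random anti-Hermitian part. These include matrices with independent entries [8,9], deformed Ginibre matrices [10], and weakly non-Hermitian ensembles [11,12].

Taking $N\to\infty$ before $M\to\infty$ does not show how many channels the formula of [1] can tolerate, or what replaces it when there are more. The survey [3] still states it for fixed $M$.

In this paper $M$ and $N$ grow together, with emphasis on the range $1\ll M\ll N$ and on the boundary of the cloud. We start from the joint density and the reduction to characteristic polynomials of [1], but keep all dependence on $\Gamma$. This gives an exact formula involving an integral over $n$ Schur vectors and an integral over a $2n\times2n$ matrix. The use of such formulas for deformed ensembles, and the Fourier treatment of the Schur vectors, follow [9–11]. The new step is to estimate both integrals uniformly in the strength of the non-Hermiticity.

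Under assumptions (A)–(C) below we obtain all correlation functions in the interior and on the boundary (Theorem 1). For couplings of order one, with perfect coupling at the band centre excluded, this locates the breakdown of the formula of [1] at $M\asymp N^{2/3}$ (Theorem 2). The band-edge statistics changes at the same scale (Theorem 3).

As in [1] we reverse the sign of $\Gamma$ and study $J=H+i\Gamma$. The density of $H$ is proportional to $e^{-\frac N2\operatorname{tr}H^2}$, and $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_N)$ is real and may depend on $N$. Let $R_n$ be the $n$-point correlation function of the eigenvalues with respect to area. It is a density, so uniform statements about it are understood outside a null set. We write $\langle f\rangle=N^{-1}\sum_kf_k$ and identify sequences with diagonal matrices.

We say that $z_0=x_0+iy_0$ belongs to the *cloud* if there are $v\in\mathbb R$ and $\eta\ge0$ such that, with
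$$u=x_0/2,\qquad b=u^2+\eta^2,\qquad a_k=\gamma_k-v,\qquad c_k=b+a_k^2,$$
one has
$$\langle 1/c\rangle=1,\qquad \langle\gamma/c\rangle=y_0.\tag{1}$$
These are the equations of [7], and $\eta=0$ on the boundary. Put
$$m=\langle c^{-2}\rangle,\qquad \bar a=\langle ac^{-2}\rangle/m,\qquad \tau=\langle(a-\bar a)^2c^{-2}\rangle .$$
The first equation in (1) gives
$$m\ge1,\qquad 1-\tau=m(b+\bar a^2).\tag{2}$$
The point $z_0$ may depend on $N$. For a fixed $\kappa\in(0,\frac12]$ our assumptions are:

- **(A)** $\max_k|\gamma_k|\le1/\kappa$ and $\operatorname{tr}(\Gamma-\langle\gamma\rangle)^2\to\infty$.
- **(B)** $z_0$ belongs to the cloud, $\min_kc_k\ge\kappa$ and $\tau\le1-\kappa$.
- **(C)** $|x_0|\le2-\kappa$.

By (2), the nondegeneracy condition (B) holds at every point of the cloud with $|x_0|\ge2\sqrt\kappa$. For now we assume only (A) and (B), and set
$$\sigma=\sqrt{N\tau},\qquad w=\frac2{\sqrt{1-\tau}},\qquad \ell=\frac{w\sigma}N,\qquad P=m(1-\tau).\tag{3}$$
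Since $\min_k c_k\le1$, all of $b,a_k,c_k,1/c_k$ are bounded. Also $\tau=\min_t\langle(\gamma-t)^2c^{-2}\rangle$, so $\sigma^2\asymp\operatorname{tr}(\Gamma-\langle\gamma\rangle)^2\to\infty$.

Subtracting $v$ from $\Gamma$ translates the spectrum, so in the derivation we take $v=0$ and $\Gamma=a$. Throughout, $n$ is fixed, $C$ denotes constants independent of $N$, and $\|\cdot\|$ is the Hilbert–Schmidt norm. Hermitian matrices carry the Euclidean measure of this norm, and Haar measures have mass one. We may pass to subsequences, and so assume that all bounded scalar parameters converge.

We begin with the joint law of the eigenvalues $z_j=x_j+iy_j$ found in [1]. With its normalization restored, it is
$$\frac1{Z_N}|\Delta(z)|^2e^{-\frac N2\sum_j\operatorname{Re}z_j^2-\frac N2\operatorname{tr}\Gamma^2}\int_{U(N)}dU\prod_{j=1}^N\delta\big(y_j-(U^\dagger\Gamma U)_{jj}\big),\tag{4}$$
where $\Delta$ is the Vandermonde determinant and $Z_k=(2\pi)^{k/2}N^{-k^2/2}\prod_{j\le k}j!$.

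To verify (4), first give $\Gamma$ a smooth unitarily invariant density. The Schur decomposition has Jacobian proportional to $|\Delta(z)|^2$. The $y_j$ and the strictly triangular entries are linear coordinates for the anti-Hermitian part in the Schur basis, and $\operatorname{tr}H^2=\sum\operatorname{Re}z_j^2+\operatorname{tr}\Gamma^2$. This proves the average of (4) over $\Gamma$, up to a constant independent of the law of $\Gamma$. Weak continuity gives (4) for fixed $\Gamma$, and $\Gamma=0$ identifies the constant.

Let $V$ consist of the first $n$ columns of $U$. Let $Y=V^\dagger\Gamma V$, and let $\Gamma'$ be the compression of $\Gamma$ to the orthogonal complement of these columns. Then $\operatorname{tr}\Gamma^2-\operatorname{tr}\Gamma'^2=2\operatorname{tr}V^\dagger\Gamma^2V-\operatorname{tr}Y^2$. Applying (4) in dimension $N-n$ to the remaining eigenvalues gives
$$\begin{aligned}R_n(z)={}&\frac{N^{Nn-n^2/2}\,|\Delta(z)|^2e^{-\frac N2\sum\operatorname{Re}z_j^2}}{(2\pi)^{n/2}\prod_{j=1}^n(N-j)!}\int dV\prod_{j=1}^n\delta(y_j-Y_{jj})\\&\times e^{-N\operatorname{tr}V^\dagger\Gamma^2V+\frac N2\operatorname{tr}Y^2}\;\mathbb E\prod_{j=1}^n|\det(z_j-H'-i\Gamma')|^2 .\end{aligned}\tag{5}$$
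Here $z=(z_1,\dots,z_n)$, and $H'$ is a GUE matrix of size $N-n$ with entries of variance $1/N$.

Our first task is the integral over $V$, for $y_j-y_0=O(\sigma/N)$. Let $\psi_1,\dots,\psi_N$ be independent standard complex Gaussian rows of length $n$, and let $\xi$ be the matrix with rows $\psi_k/\sqrt{Nc_k}$. Define
$$\Sigma_0=\sum_kp_k(\psi_k^\dagger\psi_k-1),\quad \Sigma_1=\sum_kq_k(\psi_k^\dagger\psi_k-1),\qquad p_k=\frac1{c_k\sqrt{Nm}},\quad q_k=\frac{a_k-\bar a}{\sigma c_k}.$$
The vectors $p,q$ are orthonormal, and $\epsilon_N=\max_k(p_k^2+q_k^2)=O(\sigma^{-2})$. By (1), $\Sigma_0=\sqrt{N/m}\,(\xi^\dagger\xi-1)$. When $\xi=V$ has orthonormal columns, $\Sigma_1$ equals
$$s=(N/\sigma)(Y-y_0).$$
In the polar coordinates $\xi=VW^{1/2}$ we have
$$d\xi=\frac{\pi^{Nn}\det W^{N-n}}{(2\pi)^{n(n-1)/2}\prod_{j=1}^n(N-j)!}\,dW\,dV .\tag{6}$$
Hence the law of $\xi$ given $\Sigma_0=0$, multiplied by the density of $\Sigma_0$ at zero, is
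$$\nu(dV)=\frac{(m/N)^{n^2/2}N^{Nn}(\det c)^n}{(2\pi)^{n(n-1)/2}\prod_{j=1}^n(N-j)!}\,e^{-N\operatorname{tr}V^\dagger cV}dV.\tag{7}$$
We disintegrate it along $s$, writing $\nu=\int\nu_s\,ds$.

Let $\Theta_k$ be Hermitian matrices with $C^{-1}\le1-\Theta_k\le C$, and tilt the Gaussian law by $\exp\sum_k\psi_k\Theta_k\psi_k^\dagger$. Consider the characteristic function of $(\Sigma_0,\Sigma_1)$ at $(\Lambda_0,\Lambda_1)$, and put $r^2=\|\Lambda_0\|^2+\|\Lambda_1\|^2$. Its modulus is at most
$$\prod_k\big(1+\|p_k\Lambda_0+q_k\Lambda_1\|^2/C\big)^{-1/2}\le(1+\epsilon_Nr^2/C)^{-1/(2\epsilon_N)}.$$
The inequality follows from concavity of the logarithm, since the squared norms sum to $r^2$ and none exceeds $\epsilon_Nr^2$. For large $N$ the right side has a fixed integrable majorant. Thus $(\Sigma_0,\Sigma_1)$ has a continuous, uniformly bounded density $\varrho_\Theta$, and for almost every $s$
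$$\int e^{\sum_k\psi_k\Theta_k\psi_k^\dagger}d\nu_s=\frac{\varrho_\Theta(0,s)}{\prod_k\det(1-\Theta_k)}\le\frac C{\prod_k\det(1-\Theta_k)}.\tag{8}$$
Evaluation at $\Sigma_0=0$ is legitimate because, after integration against a test function of $s$, both sides of the identity are continuous in $\Sigma_0$. By continuity in $\Theta$, one null set serves for all $\Theta$.

Without the tilt, the characteristic function tends to $e^{-r^2/2}$. The total mass of $\nu_s$ therefore satisfies, uniformly in $s$,
$$|\nu_s|=(2\pi)^{-n^2}e^{-\|s\|^2/2}+o(1).\tag{9}$$

In (5) the diagonal of $s$ is fixed and bounded. Its off-diagonal part $s^\circ$ is integrated with a growing weight, because $N\operatorname{tr}Y^2=N\sum y_j^2+\tau\|s^\circ\|^2$. We claim that
$$e^{\tau\|s^\circ\|^2/2}|\nu_s|\le Ce^{-\|s\|/C}.\tag{10}$$
We may assume $\|s\|\ge2$. Fix a small $\varepsilon>0$.

If $\|Y-y_0\|\le\varepsilon$, use (8) with $\Theta_k=tq_ks$ and $t=\max(\tau,1/\|s\|)\le1-\kappa$. Then $\|\Theta_k\|\le C\max(\varepsilon,1/\sigma)$, and the exponent in (8) equals $t\|s\|^2+\sum\operatorname{tr}\Theta_k$. For small $\varepsilon$ we get
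$$e^{\tau\|s\|^2/2}|\nu_s|\le C\exp\Big\{-\tfrac t2\|s\|^2\big[1-(1+\tfrac\kappa2)t\big]\Big\}\le Ce^{-\kappa\|s\|/4}.$$

If $\|Y-y_0\|>\varepsilon$, the strictly upper triangular part $\Upsilon$ of $Y$ satisfies $\varepsilon/2\le\|\Upsilon\|\le C$. For a small fixed $t>0$ choose
$$c_k(1-\Theta_k)=b+t+(a_k-\Upsilon)^\dagger(a_k-\Upsilon).$$
The exponent in (8) is now $N\|\Upsilon\|^2-Nnt=\tau\|s^\circ\|^2/2-Nnt$.

By the Cauchy–Binet formula, the determinant of the right side is the sum of $(b+t)^{n-j}|\text{minor}|^2$ over all minors of $a_k-\Upsilon$ of all orders $j$. The principal minors contribute $(c_k+t)^n$. The nonprincipal minors of orders $1$ and $n-1$ contribute, respectively,
$$(b+t)^{n-1}\|\Upsilon\|^2\qquad\text{and}\qquad(b+t)a_k^{2n-2}\|\Upsilon(a_k-\Upsilon)^{-1}\|^2 .$$
The first is at least $t/C$ if $b\ge\kappa/2$. Otherwise $a_k^2\ge\kappa/2$, and the second is at least $t/C$. Using $\langle1/c\rangle=1$, we obtain
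$$\sum_k\log\det(1-\Theta_k)\ge N(nt+t/C-Ct^2),$$
with $C$ independent of $t$. For small $t$ the left side of (10) is thus exponentially small in $N$. Since $\|s\|\le CN$ on the support of $\nu$, this proves (10).

With the diagonal of $s$ held fixed, define the positive measure
$$\omega=(2\pi)^{(n^2+n)/2}(1-\tau)^{(n^2-n)/2}e^{\sum s_{jj}^2/2}\int ds^\circ\,e^{\tau\|s^\circ\|^2/2}\,\nu_s .$$
Call $V$ *typical* if
$$\|V^\dagger c^{-1}V-m\|+\|V^\dagger ac^{-1}V-m\bar a\|\le N^{-1/4}.$$
For a bounded real sequence $f$ and a fixed Hermitian $\Lambda$, (8) with $\Theta_k=\pm f_k\Lambda/(\sqrt Nc_k)$ gives
$$\int e^{\pm\sqrt N\operatorname{tr}\Lambda(V^\dagger fV-\langle f/c\rangle)}d\nu_s\le C.$$
Taking $f=1/c$ and $f=a/c$ shows that the atypical $V$ have vanishing $\nu_s$-mass. By (9), (10) and dominated convergence,
$$|\omega|\to1,\qquad\omega(V\text{ is not typical})\to0.\tag{11}$$

We turn to the determinants in (5). Put
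$$L=\operatorname{diag}(1_n,-1_n),\qquad D=\operatorname{diag}(z-z_0,\;z^*-z_0^*).$$
As in [1], their average equals
$$\mathbb E\det\big[(\operatorname{diag}(z,z^*)-iS)\otimes1-iL\otimes\Gamma'\big],$$
where $S$ is a $2n\times2n$ GUE matrix with entries of variance $1/N$. Indeed, when the determinants are written as Grassmann integrals, the averages over $H'$ and over $S$ produce the same quartic term.

The integrand is a polynomial times a Gaussian, so we may shift contours to $S=X-iu+y_0L-iD$ with $X$ Hermitian. Define
$$T'=(u-iX)\otimes1-iL\otimes\Gamma',$$
$$\Psi(X)=(\det c)^{-n}\,e^{Nn(\eta^2+y_0^2-u^2)-\frac N2\operatorname{tr}(X-iu+y_0L)^2}\det T',$$
$$I(V)=\Big(\frac N{2\pi}\Big)^{2n^2}\int\Psi(X)\,e^{iN\operatorname{tr}DX}dX.$$
When these and (7) are inserted in (5), the other terms linear in $D$ cancel. We arrive at the exact formula
$$R_n(z)=\frac{(2/\ell)^n|\Delta(z)|^2}{(2\pi)^{3n/2}P^{n^2/2}}\exp\Big\{\frac N2\sum_j\Big[(x_j-x_0)^2-\frac{(y_j-y_0)^2}\tau\Big]\Big\}\int I\,d\omega.\tag{12}$$
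By (11), it suffices to find the asymptotics of $I(V)$ for typical $V$, together with a bound of the same order for all $V$.

The matrix $T'$ is a compression of $\bigoplus_kT_k$, where $T_k=u-i(X+a_kL)$. If $V_k$ denotes the $k$th row of $V$, Jacobi's identity for complementary minors gives
$$\det T'=\prod_k\det T_k\cdot\det\sum_kT_k^{-1}\otimes V_k^\dagger V_k.\tag{13}$$
Let $L_1,L_2,L_3=L$ be the Pauli matrices acting on the $2\times2$ block structure. If $X=\eta L_1+o(1)$, then $T_k^{-1}=(u+i\eta L_1+ia_kL)/c_k+o(1)$ uniformly in $k$. For typical $V$ the last matrix in (13) is then $m(u+i\eta L_1+i\bar aL)\otimes1_n+o(1)$. By (2),
$$\det T'=\big(P^{n^2}+o(1)\big)\prod_k\det T_k.\tag{14}$$

We next bound $\Psi$ for all $X$ and $V$. Put
$$\mu^2=\eta^2+\bar a^2,\qquad F=(X+\bar aL)^2-\mu^2,\qquad G=XL+LX.$$
Then $T_k^\dagger T_k=c_k+F+(a_k-\bar a)G$. The eigenvalues $t_{ki}$ of $T_k^\dagger T_k/c_k$ lie in $[0,K]$, where $K=C(1+\|X\|^2)\ge1$. On this interval
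$$\sqrt t\le\exp\Big\{\frac{t-1}2-\frac{(t-1)^2}{4K}\Big\},$$
and the right side is at least $e^{-1}$.

Now $|\det T'|$ is at most the product of the singular values of $\bigoplus T_k$ with the $2n^2$ smallest omitted. We bound each singular value by the last inequality, and then restore the omitted factors at the cost of a constant. By (1) and the definition of $\bar a$,
$$\sum_{k,i}(t_{ki}-1)=N\operatorname{tr}(X+y_0L)^2-2Nn(\eta^2+y_0^2),\qquad\sum_{k,i}(t_{ki}-1)^2=Nm\|F\|^2+\sigma^2\|G\|^2.$$
The first sum exactly cancels the modulus of the exponential in $\Psi$. Therefore
$$|\Psi(X)|\le C\exp\Big\{-\frac{N\|F\|^2+\sigma^2\|G\|^2}{C(1+\|X\|^2)}\Big\}.\tag{15}$$

Now assume (C), and put $z_j=z_0+\ell\zeta_j$ with $\zeta_j$ bounded. Since $D$ is diagonal, $|e^{iN\operatorname{tr}DX}|\le e^{C\sigma\|G\|}$. If $\tau\to0$, then (1) forces $b+\bar a^2\to1$, so $\mu^2=1-u^2+o(1)$. Hence
$$\lim\tau>0\quad\text{or}\quad\lim\mu>0.\tag{16}$$

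The integral in $I$ will turn out to be of order $(N\sigma)^{-n^2}$. We show that the region $\|F\|+\|G\|\ge\varepsilon$ is negligible on this scale, however slowly $\sigma$ grows. By (15), large $X$ contribute $O(e^{-N/C})$, and so does the whole region if $\lim\tau>0$. Otherwise the bounded $X$ in the region contribute at most
$$Ce^{-\sigma^2/C}\int_{\|X\|\le C}e^{-N\|F\|^2/C}dX .$$
Diagonalize $X+\bar aL$. Since $\lim\mu>0$, the matrices with $j$ positive eigenvalues contribute $O(N^{-[j^2+(2n-j)^2]/2})=O(N^{-n^2})$ to this integral. The region is therefore negligible.

In the remaining region, write the upper right block of $X$ as $QU$, with $Q=W^{1/2}\ge0$ and $U\in U(n)$. Conjugation by $\operatorname{diag}(1,U)$ leaves $\Psi$ unchanged and brings $X$ to the form
$$X=\alpha+\beta L_3+QL_1,$$
with $\alpha,\beta$ Hermitian of size $n$. Replace $W$ by the Hermitian matrix
$$\mathsf e=W+(\beta+\bar a)^2-\mu^2,$$
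a substitution with unit Jacobian. Writing $\mathcal N=\prod_{j<n}j!$ and using (6) for square matrices, we have
$$dX=2^{n^2}(2\pi)^{(n^2+n)/2}\mathcal N^{-1}\,\mathbf 1_{W\ge0}\,d\alpha\,d\beta\,d\mathsf e\,dU.\tag{17}$$
With braces denoting anticommutators,
$$G=2\beta+2\alpha L_3,\qquad F=\mathsf e+\alpha^2+\{\alpha,\beta+\bar a\}L_3+\{\alpha,Q\}L_1+i[\beta,Q]L_2 .$$

In our region $\alpha,\beta,\mathsf e=O(\varepsilon)$, and so $Q-\eta=O(\sqrt\varepsilon)$. If $\lim\mu>0$ and $\varepsilon$ is small, the two anticommutators give $\|\alpha\|\le C\|F\|$, and then also $\|\mathsf e\|\le C\|F\|$. If $\lim\tau>0$, we use $\sigma^2\asymp N$ and $\|\alpha\|+\|\mathsf e\|\le C(\|F\|+\|G\|)$. In either case (15) supplies a fixed Gaussian majorant, valid for all $V$, in the variables
$$\hat\alpha=\sqrt N\alpha,\qquad\hat{\mathsf e}=\sqrt N\mathsf e,\qquad\hat\beta=\sigma\beta .$$

It remains to find the limit of the integrand with these variables fixed. A direct multiplication gives
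$$T_k\,L_2T_kL_2=c_k+E_k+\mathcal C,\tag{18}$$
where
$$E_k=\mathsf e-2iu\alpha-\alpha^2+2(a_k-\bar a)\beta,\qquad\mathcal C=[\alpha,\beta]L_3+[\alpha,Q]L_1+i[\beta,Q]L_2 .$$
We claim that $\mathcal C=o(N^{-1/2})$. This is clear for the first two commutators, since $\beta\to0$ and $Q-\eta\to0$. For the third, (16) leaves three cases.

- If $\lim\tau>0$, then $\beta=O(N^{-1/2})$, and $[\beta,Q]=[\beta,Q-\eta]$.
- If $\lim\eta>0$, then $Q=(W-\mathsf e)^{1/2}+O(N^{-1/2})$. The first term commutes with $\beta$, and $\beta\to0$.
- If $\lim\bar a\ne0$, then $\beta+\bar a=\pm(\mu^2-W)^{1/2}+O(N^{-1/2})$. The first term commutes with $Q$, and $Q-\eta\to0$.

The Pauli matrices are traceless, so $\mathcal C$ enters the logarithm of the determinant of (18) only at second order. Thus, uniformly in $k$,
$$\det T_k=c_k^n\det(1+E_k/c_k)\,\big(1+o(N^{-1})\big),$$
where the determinant on the right has size $n$. The sign is fixed by $\det T_k/c_k^n\to1$.

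Since $\sum_k\|E_k\|^2=O(1)$ and $\max_k\|E_k\|\to0$, two terms of the logarithm suffice:
$$\begin{aligned}\sum_k\log\det(1+E_k/c_k)={}&N\operatorname{tr}\big[\mathsf e-2iu\alpha-\alpha^2+2(y_0-\bar a)\beta\big]\\&-\tfrac m2\operatorname{tr}(\hat{\mathsf e}-2iu\hat\alpha)^2-2\operatorname{tr}\hat\beta^2+o(1).\end{aligned}$$
The exponent in the definition of $\Psi$ is exactly $-N\operatorname{tr}[\mathsf e-2iu\alpha+\alpha^2+2(y_0-\bar a)\beta]$. Together with (14), this gives for typical $V$
$$\Psi=P^{n^2}\exp\Big\{-2\operatorname{tr}\hat\alpha^2-2\operatorname{tr}\hat\beta^2-\tfrac m2\operatorname{tr}(\hat{\mathsf e}-2iu\hat\alpha)^2\Big\}+o(1).\tag{19}$$
This Gaussian is absolutely integrable on the whole space, because $1-mu^2=\tau+m\mu^2$ has a positive limit.

Let $\zeta=\operatorname{diag}(\zeta_j)$ and $\zeta'=U\zeta^*U^\dagger$. The source term becomes
$$iN\operatorname{tr}DX=iw\operatorname{tr}\big[\sqrt\tau\,\hat\alpha(\zeta+\zeta')+\hat\beta(\zeta-\zeta')\big],$$
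and the constraint $W\ge0$ becomes
$$\sigma\eta^2+\Xi-\hat\beta^2/\sigma\ge0,\qquad\Xi=\sqrt\tau\,\hat{\mathsf e}-2\bar a\hat\beta.\tag{20}$$
To handle the constraint we compute the Fourier transform in $\Xi$. Multiply the exponential in (19) by the source factor and by $e^{i\operatorname{tr}\Lambda\Xi}$, and integrate over $\hat{\mathsf e},\hat\alpha,\hat\beta$ in that order. The result is
$$\Big(\frac{2\pi}m\Big)^{n^2/2}\Big(\frac\pi2\Big)^{n^2}\exp\Big\{\operatorname{tr}\zeta\zeta'-\frac{w^2(1+\tau)}4\sum_j\operatorname{Re}\zeta_j^2-i\operatorname{tr}\Lambda\mathcal M-\frac{\varsigma^2}2\operatorname{tr}\Lambda^2\Big\},\tag{21}$$
where
$$\mathcal M=\frac w2\big[(\tau u+i\bar a)\zeta+(\tau u-i\bar a)\zeta'\big],\qquad\varsigma^2=\frac\tau m-\tau u^2+\bar a^2 .$$

Define $\varphi$ and $d\in[0,\infty]$ by
$$\tau u-i\bar a=|\tau u-i\bar a|\,e^{i\varphi},\qquad d=\frac{\tau\eta^2}{\ell\,|\tau u-i\bar a|},\tag{22}$$
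with $\varphi=0$ and $d=\infty$ if $\tau u-i\bar a=0$. Near the boundary, $e^{i\varphi}$ is the outward normal and $d\ell$ is, to first order, the distance from $z_0$ to the boundary.

If $\sigma\eta^2\to\infty$, then $d\to\infty$ and the constraint (20) disappears. Suppose instead that $\sigma\eta^2$ has a finite limit. Then $\eta\to0$, and (2) gives
$$\varsigma=\tfrac w2|\tau u-i\bar a|+o(1).$$
This has a positive limit by (2) and (16), and $\sigma\eta^2/\varsigma=2d+o(1)$. By Fourier inversion, the constraint multiplies the value of (21) at $\Lambda=0$ by
$$\Pi(U)=(2\pi)^{-n^2/2}\int_{\hat W\ge0}e^{-\frac12\operatorname{tr}(\hat W+\chi+U\chi^*U^\dagger)^2}d\hat W,\qquad\chi=e^{-i\varphi}\zeta-d .$$
In the first case we set $\Pi=1$.

The constants in $I$, (17), (19) and (21) combine with the rescaling to $(2\pi)^{n/2}\mathcal N^{-1}(\sqrt P/\ell)^{n^2}$. The exponent in (12) is $\frac{w^2}2\sum_j[\tau(\operatorname{Re}\zeta_j)^2-(\operatorname{Im}\zeta_j)^2]$. Since $w^2(1-\tau)=4$, we obtain
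$$\ell^{2n}R_n=\frac{|\Delta(\zeta)|^2}{\pi^n\mathcal N}\int dU\,e^{\operatorname{tr}\zeta U\zeta^*U^\dagger-\sum|\zeta_j|^2}\,\Pi(U)+o(1).\tag{23}$$

The last step uses the Itzykson–Zuber–Harish-Chandra formula [13]: for diagonal complex matrices $A$ and $B$,
$$\int_{U(n)}e^{\operatorname{tr}AUBU^\dagger}dU=\mathcal N\,\frac{\det[e^{A_jB_k}]}{\Delta(A)\Delta(B)}.\tag{24}$$
For $\Pi=1$ it turns (23) into the Ginibre determinant.

In the boundary case, the exponent displayed in (23) is unchanged when $\zeta$ is replaced by $\chi$. Its term $\operatorname{tr}\chi U\chi^*U^\dagger$ then cancels against the corresponding term in $\Pi$. Diagonalize $\hat W$, using
$$d\hat W=(2\pi)^{n(n-1)/2}(n!\,\mathcal N)^{-1}\Delta(t)^2\,dt\,dU_1.\tag{25}$$
Apply (24) to both unitary integrals and Andréief's identity to the $t_j$. The right side of (23) becomes
$$\det\Big[\frac{e^{-(\operatorname{Re}\chi_j)^2-(\operatorname{Re}\chi_k)^2}}{\pi\sqrt{2\pi}}\int_0^\infty e^{-t^2/2-t(\chi_j+\chi_k^*)}dt\Big]+o(1).\tag{26}$$
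After evaluating the integral and dropping phases that cancel in the determinant, we have proved our main result.

**Theorem 1.** *Assume (A), (B) and (C), and define $\ell,\varphi,d$ by (3) and (22). For every fixed $n$, uniformly for bounded $\zeta_1,\dots,\zeta_n$,*
$$\ell^{2n}R_n(z_0+\ell e^{i\varphi}\zeta_1,\dots,z_0+\ell e^{i\varphi}\zeta_n)-\det\big[K_d(\zeta_j,\zeta_k)\big]_{j,k=1}^n\longrightarrow0,$$
*where*
$$K_d(\zeta_1,\zeta_2)=\frac1{2\pi}\,e^{\zeta_1\zeta_2^*-|\zeta_1|^2/2-|\zeta_2|^2/2}\operatorname{erfc}\Big(\frac{\zeta_1+\zeta_2^*-2d}{\sqrt2}\Big).$$

For $d=\infty$ the error function is replaced by $2$, which gives the Ginibre kernel. For finite $d$ this is the edge kernel of the Ginibre ensemble [14]. No rate of growth of the rank has been assumed. For $M$ equivalent channels of strength $\gamma$, solving (1) gives the interior density
$$\frac1{\pi\ell^2}=\frac1{4\pi}\Big[\frac M{y_0^2}+\frac{N-M}{(\gamma-y_0)^2}-N\Big].$$

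We can now determine the range of validity of the formula of [1]. We no longer normalize $v$ to zero. Let the nonzero eigenvalues of $\Gamma$ be $\gamma_1,\dots,\gamma_M$. Fix $x\in(-2,2)$ and put
$$\lambda=\sqrt{1-x^2/4},\qquad g_k=\tfrac12(\gamma_k+\gamma_k^{-1}).$$
We assume
$$M\to\infty,\qquad\delta=M/N\to0,\qquad\kappa\le\gamma_k\le1/\kappa,\qquad g_k\ge\lambda+\kappa.\tag{27}$$
Since $g_k\ge1$, the last condition is a restriction only at $x=0$, where it excludes perfect coupling.

In the variables $\tilde z=N(z-x)$, the kernel of [1] can be written as
$$K^{\rm FK}(\tilde z_1,\tilde z_2)=\frac1{2\pi}\int_{-\lambda}^\lambda e^{-iv\operatorname{Re}(\tilde z_1-\tilde z_2)}\sqrt{f_v(\operatorname{Im}\tilde z_1)f_v(\operatorname{Im}\tilde z_2)}\;dv,$$
$$f_v(y)=2\prod_{k\le M}(g_k-v)\sum_{k\le M}\frac{e^{-2(g_k-v)y}}{\prod_{l\ne k}(g_l-g_k)},\qquad y>0.$$
Coinciding $g_k$ are understood as limits. Signs and normalization are fixed so that the density integrates over $y$ to the semicircle value $\lambda/\pi$.

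The function $f_v$ is the density of a sum of independent exponential variables with rates $2(g_k-v)$. Its mean and variance are
$$\mathsf y(v)=\sum_{k\le M}\frac1{2(g_k-v)},\qquad\mathsf s(v)^2=\tfrac12\mathsf y'(v)\asymp M .$$
The Fourier argument that gave (9) yields a local central limit theorem for $f_v$, and the bound $f_v\le C/\mathsf s$, for $v$ in a neighbourhood of $[-\lambda,\lambda]$. Moreover,
$$f_v(y)=f_{v'}(y)\,e^{-2(v'-v)y}\prod_k\frac{g_k-v}{g_k-v'}.$$
Choosing $v'=v\pm1/(2\mathsf s)$ gives $f_v(y)\le C\mathsf s^{-1}e^{-|y-\mathsf y(v)|/\mathsf s}$.

Take $v_0\in[-\lambda,\lambda]$ and $\mathsf s=\mathsf s(v_0)$, and substitute $\tilde z_j=i\mathsf y(v_0)+2\mathsf s\zeta_j$ and $v=v_0+t/\mathsf s$. Up to phases that cancel in determinants, dominated convergence gives
$$4\mathsf s^2K^{\rm FK}=\frac{\sqrt2}{\pi^{3/2}}e^{-(\operatorname{Im}\zeta_1)^2-(\operatorname{Im}\zeta_2)^2}\int_{-\mathsf s(\lambda+v_0)}^{\mathsf s(\lambda-v_0)}e^{-2t^2-2it(\zeta_1-\zeta_2^*)}dt+o(1).\tag{28}$$
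For $v_0=\pm\lambda$ this is the kernel in (26) with $\chi=\mp i\zeta$. When both limits of integration diverge, it is the Ginibre kernel up to phases. Thus [1] predicts the correlations of Theorem 1, with local length $2\mathsf s$ and boundaries at the heights $\mathsf y(\pm\lambda)$.

To locate the true boundaries, write $b+v^2=1-\epsilon$. Then $c_k=1-\epsilon$ for $k>M$, and $c_k=2\gamma_k(g_k-v)-\epsilon$ for $k\le M$. For $|v|\le\lambda+\kappa/2$ the implicit function theorem solves the first equation in (1):
$$\epsilon(v)=\frac1N\sum_{k\le M}\Big(1-\frac1{2\gamma_k(g_k-v)}\Big)+O(\delta^2),\qquad\epsilon'(v)=O(\delta).$$
Since $\eta^2=\lambda^2-v^2-\epsilon(v)$, we obtain points of the cloud above $x$ for $v_-\le v\le v_+$, where
$$v_\pm=\pm\Big(\lambda-\frac{\epsilon(\pm\lambda)}{2\lambda}\Big)+O(\delta^2).$$
They satisfy (A)–(C) with a smaller $\kappa$. From the definitions,
$$Ny_0(v)=\mathsf y(v)+O(M^2/N),\qquad N\ell=2\mathsf s(v)\big(1+O(\delta)\big),\qquad\bar a=-v+O(\delta).$$
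Both boundaries are therefore displaced by $O(M^2/N)$.

At the lower boundary put $\hat c_k=1+\gamma_k^2+2\lambda\gamma_k$. There $c_k=\hat c_k-\epsilon(-\lambda)(1+\gamma_k/\lambda)+O(\delta^2)$ for $k\le M$, and so
$$Ny_0(v_-)-\mathsf y(-\lambda)=\frac1N\sum_{k\le M}\Big(1-\frac1{\hat c_k}\Big)\sum_{l\le M}\frac{\gamma_l(1+\gamma_l/\lambda)}{\hat c_l^{\,2}}+O\Big(\frac{M^3}{N^2}\Big).\tag{29}$$
This displacement is positive and of exact order $M^2/N$. We compare it with the local length, which is of order $\sqrt M$.

First take a height $\mathsf y(v_0)$ whose distance from both $\mathsf y(\pm\lambda)$ is much larger than $\sqrt M+M^2/N$. It equals $Ny_0(v)$ for some $v=v_0+O(\delta)$, and there $d\ge\sqrt M\eta^2/C\to\infty$. Theorem 1 and (28) give the same Ginibre limit.

Next let $M=o(N^{2/3})$. Along a subsequence, any height not already covered stays within $O(\sqrt M)$ of an endpoint. Apply Theorem 1 at $v_\pm$, where $d=0$ and $e^{i\varphi}\to\pm i$, and apply (28) at $v_0=\pm\lambda$. The base points differ by $o(\sqrt M)$, so the limits again agree.

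Finally, suppose that $M/N^{2/3}$ is bounded below along a subsequence. Choose $v_0$ with $\mathsf y(v_0)=Ny_0(v_-)$. By (29), along a further subsequence $\mathsf s(\lambda+v_0)\to d'\in(0,\infty]$, while $\mathsf s(\lambda-v_0)\to\infty$. At this point the true rescaled density tends to $1/(2\pi)$. Formula (28) gives the strictly larger value $\operatorname{erfc}(-\sqrt2d')/(2\pi)$. This proves the following.

**Theorem 2.** *Assume (27). Consider configurations $\tilde z_1,\dots,\tilde z_n$ lying within $C\sqrt M$ of a common point of the segment $i[\mathsf y(-\lambda),\mathsf y(\lambda)]$. The relation*
$$N^{-2n}R_n\Big(x+\frac{\tilde z_1}N,\dots,x+\frac{\tilde z_n}N\Big)=\det\big[K^{\rm FK}(\tilde z_j,\tilde z_k)\big]+o(M^{-n})$$
*holds uniformly on these configurations, for every $n$ and $C$, if and only if $M=o(N^{2/3})$. Otherwise it fails already for $n=1$, at the edge of the gap. For all $M$ allowed by (27), it holds whenever the distance of the common point from both endpoints is much larger than $\sqrt M+M^2/N$.*

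Here $M^{-n}$ is the natural size of both sides.

The scale $N^{2/3}$ also governs the band edge, where (C) fails. Assume (A) and $\operatorname{tr}(\Gamma-\langle\gamma\rangle)^2=O(N^{2/3})$, and let $z_0$ be a rightmost point of the cloud. It is found by maximizing $b$ subject to $\langle1/c\rangle=1$. Jensen's inequality at $v=\langle\gamma\rangle$ shows that the maximum tends to $1$, and stationarity in $v$ gives $\bar a=0$. Hence
$$\eta=\bar a=0,\qquad u\to1,\qquad mu^2=1-\tau,\qquad\langle a^2\rangle\asymp\tau=O(N^{-1/3}).$$
In particular (B) holds, so (11)–(14) apply, again with $v=0$. Suppose that $N^{1/3}\tau\to\theta$, and put
$$z_j=z_0+N^{-2/3}\xi_j+i\sigma s_j/N,\qquad\zeta_j=\xi_j+i\sqrt\theta\,s_j,\tag{30}$$
with $\xi_j,s_j$ real and bounded.

Let $\varepsilon=N^{-1/3}$. In $I$, shift the contour to $X=\varepsilon\hat X$, where $\hat X=X_0+i$ and $X_0$ is Hermitian. In $T_k$ this replaces $u$ by $u+\varepsilon$. Repeat the argument for (15), with $c_k'=(u+\varepsilon)^2+a_k^2$ and the simpler inequality $\sqrt t\le e^{(t-1)/2}$. For all $V$ we get
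$$\begin{aligned}\log|\Psi|\le{}&C+Nn\big[\langle\log(c'/c)\rangle-2u\varepsilon+\varepsilon^2\big]\\&-\tfrac12N\varepsilon^2\big(1-\langle1/c'\rangle\big)\|X_0\|^2+N\varepsilon\big(\langle a/c'\rangle-y_0\big)\operatorname{tr}LX_0 .\end{aligned}$$
The square bracket equals $2\tau\varepsilon^2+O(\varepsilon^3)=O(1/N)$. Also $1-\langle1/c'\rangle\ge\varepsilon/C$, and $\langle a/c'\rangle-y_0=O(\varepsilon^2)$ because $\bar a=0$. Thus $|\Psi|\le Ce^{-\|X_0\|^2/C}$, and dominated convergence applies.

For fixed $\hat X$, write $T_k=(u-ia_kL)(1-iB_kX)$ with $B_k=(u+ia_kL)/c_k$, and expand the logarithm of each determinant. The constant and linear terms in $\log\Psi$ cancel by (1). The quadratic terms sum to $-\frac12N\tau[\operatorname{tr}X^2+\operatorname{tr}(LX)^2]$. The cubic term tends to $\frac i3\operatorname{tr}\hat X^3$, since $\langle\|B-1\|\rangle\to0$, and the remainder is $O(N\varepsilon^4)$.

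Let $A,A'$ be the diagonal blocks of $\hat X$. As $P\to1$, (14) shows that for typical $V$ the integrand tends to
$$\exp\Big\{\tfrac i3\operatorname{tr}\hat X^3-\theta\operatorname{tr}(A^2+A'^2)+i\operatorname{tr}\zeta A+i\operatorname{tr}\zeta^*A'\Big\}.$$
The integral over the off-diagonal block is Gaussian. It equals $(2\pi)^{n^2}\prod_{j,k}[-i(t_j+t_k')]^{-1}$, where $t_j,t'_k\in\mathbb R+i$ are the eigenvalues of $A$ and $A'$.

Apply (25) and (24) to $A$ and $A'$. The remaining Vandermonde factors combine with this product into the Cauchy determinant with entries
$$\frac1{-i(t_j+t_k')}=\int_0^\infty e^{ir(t_j+t_k')}dr .$$
Two applications of Andréief's identity show that the integral over $\hat X$ equals $(2\pi)^{2n^2+n}|\Delta(\zeta)|^{-2}\det[\mathcal A_\theta(\zeta_j,\zeta_k)]$, where
$$\mathcal A_\theta(\zeta_1,\zeta_2)=\int_0^\infty\operatorname{Ai}_\theta(\zeta_1+r)\operatorname{Ai}_\theta(\zeta_2^*+r)\,dr,$$
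$$\operatorname{Ai}_\theta(\zeta)=\frac1{2\pi}\int_{\mathbb R+i}e^{it^3/3-\theta t^2+i\zeta t}dt=e^{\theta\zeta+2\theta^3/3}\operatorname{Ai}(\zeta+\theta^2).$$
In (12) the exponential factor is $e^{-\sum s_j^2/2}+o(1)$, and $2/\ell\sim N/\sigma$. Collecting the constants gives our last result.

**Theorem 3.** *Assume (A) and $\operatorname{tr}(\Gamma-\langle\gamma\rangle)^2=O(N^{2/3})$. Let $z_0$ be a rightmost point of the cloud, and suppose that $N^{1/3}\tau\to\theta\in[0,\infty)$. In the scaling (30), uniformly for bounded $\xi_j$ and $s_j$,*
$$(\sigma N^{-5/3})^nR_n(z_1,\dots,z_n)\longrightarrow\prod_{j=1}^n\frac{e^{-s_j^2/2}}{\sqrt{2\pi}}\;\det\big[\mathcal A_\theta(\zeta_j,\zeta_k)\big]_{j,k=1}^n .$$

The limit is the interpolating Airy process found by Bender for the elliptic Ginibre ensemble, in the form given by Akemann and Bender [12]. For $M$ channels with $\kappa\le\gamma_k\le1/\kappa$ one has
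$$\theta=\lim N^{-2/3}\sum_{k\le M}\frac1{4g_k^2}.$$
So for $1\ll M\ll N^{2/3}$ the positions have Airy correlations and the widths are independent Gaussians. Positions and widths become coupled at $M\asymp N^{2/3}$.

To summarize, under (A)–(C) the local resonance correlations of the GUE model are determinantal at every rate of growth of the number of channels, both inside the cloud and on its boundary. Under (27), the fixed-channel formula underestimates the gap by the amount (29), which reaches the local scale at $M\asymp N^{2/3}$. Two regions are left untreated. One consists of the points near $x_0=0$ where (B) fails, such as the point where the cloud splits in two, or the very broad resonances when $M\ll N$. The other is the band edge for $N^{2/3}\ll M\ll N$.

---

[1] Y. V. Fyodorov and B. A. Khoruzhenko, Phys. Rev. Lett. **83**, 65 (1999); cond-mat/9903043.

[2] J. J. M. Verbaarschot, H. A. Weidenmüller and M. R. Zirnbauer, Phys. Rep. **129**, 367 (1985).

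[3] Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957.

[4] Y. V. Fyodorov, M. Titov and H.-J. Sommers, cond-mat/9802306.

[5] M. S. Kurilov and P. M. Ostrovsky, arXiv:2512.18717.

[6] F. Haake *et al.*, Z. Phys. B **88**, 359 (1992); N. Lehmann *et al.*, Nucl. Phys. A **582**, 223 (1995).

[7] B. C. Hall and C.-W. Ho, arXiv:2006.07168.

[8] G. Cipolloni, L. Erdős and D. Schröder, arXiv:1908.00969.

[9] A. Maltsev and M. Osman, *Bulk universality for complex non-Hermitian matrices with independent and identically distributed entries*, arXiv preprint (2023).

[10] D.-Z. Liu and L. Zhang, arXiv:2311.13227 and arXiv:2402.14362; L. Zhang, arXiv:2403.16120.

[11] M. Osman, arXiv:2310.15001.

[12] M. Bender, Probab. Theory Relat. Fields **147**, 241 (2010); G. Akemann and M. Bender, arXiv:1003.4222.

[13] Harish-Chandra, Amer. J. Math. **79**, 87 (1957); C. Itzykson and J.-B. Zuber, J. Math. Phys. **21**, 411 (1980).

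[14] J. Ginibre, J. Math. Phys. **6**, 440 (1965); P. J. Forrester and G. Honner, J. Phys. A **32**, 2961 (1999).
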